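# On the Softplus Penalty Bound: A Counterexample and a Short Proof of the Sharp Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li, Grigas and Atamtürk (arXiv:2305.12603) bounds the error in the constraint values at the minimizer of a softplus-penalized problem. We show that the theorem is false as stated, already with one variable and two linear constraints. It becomes true, under the same hypotheses, when its logarithm is replaced by a square root. The corrected bound has a short proof by comparison of function values, and it is optimal up to a factor of 25 whenever there are at least two constraints. We also give a short proof of the original bound for separable problems, and we recover its estimate of the constraint violation under stronger conditions on the penalty parameters.

## 1. Introduction

We study problems of the form

$$
F^*:=\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad a_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
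$$

where $F$ is $\mu$-strongly convex and the $a_i$ are convex and differentiable. Li, Grigas and Atamtürk (2023a) replace the constraints by a softplus penalty with weight $\xi$ and smoothness parameter $\delta$. Their Theorem 1 asserts that this moves the vector of constraint values at the optimum by at most $\sqrt m\,\delta\log K$ in the 2-norm. Here $K$ is an explicit quantity proportional to $\xi/(\mu\delta)$. Their argument differentiates the path of minimizers with respect to $\delta$, and treats nonsmooth data by $C^\infty$ convex approximation.

**This theorem cannot be proved at full strength, because it is false** (Example 1). We prove the following instead.

- Under its hypotheses, the bound $\sqrt m\,\delta\sqrt K$ holds (Theorem 1). Only the constant can be improved, for every $m\ge2$ and every admissible $K$ (Example 2).
- The original statement holds for separable problems, and in particular for $m=1$ (Theorem 2).
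- The original bound on the violation holds if $\xi$ is strictly above the exact penalty threshold and $\delta$ is small enough (Corollary 1). If $\xi$ is at least three times the Slater bound on the multipliers, a mild condition on $\delta$ removes the violation entirely (Proposition 1).

The proofs use convexity and the KKT conditions. They need no solution path, Hessians or smooth approximation, and no lemma from the papers under discussion.

Smoothed exact penalties have a long history. Chen and Mangasarian (1995) apply the softplus function to convex inequalities and obtain exact solutions under the Slater condition. Tatarenko and Nedić (2018) prove feasibility for a Huber penalty with linear constraints, using Hoffman's constant. Proposition 1 is in the spirit of these two results. The comparison that begins our proof of Theorem 1 is standard. Versions appear in Li et al. (2023a, Proposition 2), in Nedić and Tatarenko (2023, Proposition 2), and in the $O(\sqrt{m\xi\delta/\mu})$ distance bound of Li et al. (2022). For linear constraints, that distance bound already implies our square-root estimate up to a constant. Our additions to it are the treatment of unbounded gradients and the matching lower bounds. We know of no earlier correction of the theorem. Our comments concern the arXiv text; we have seen only the abstract of the journal version (Li et al., 2023b).

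Section 2 contains the counterexample, the corrected bounds and their tightness. Section 3 describes the consequences for choosing the penalty parameters.

## 2. Penalty Function Reformulation

For $\delta>0$, let $p_\delta(t)=\delta\log(1+e^{t/\delta})$, and let $p_0(t)=t^+=\max(0,t)$. With $\sigma(t)=1/(1+e^{-t})$, we have

$$
t^+\le p_\delta(t)\le t^++\delta\log2,\qquad p_\delta'(t)=\sigma(t/\delta),\qquad 1-\sigma(t)=\sigma(-t)\le e^{-t}. \tag{2}
$$

The penalized problem is

$$
\min_{x\in\mathbb R^n}F_{\xi,\delta}(x):=F(x)+\xi\sum_{i=1}^m p_\delta(a_i(x)). \tag{3}
$$

**Assumption 1.** The function $F:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** For $i=1,\dots,m$:

1. $a_i$ is convex and differentiable;
2. $a_i(\hat x)\le -s$, for a common point $\hat x$ and a common $s>0$;
3. $\|\nabla a_i(x)\|_2^2\le C_0+C_1|a_i(x)|$ for all $x$, where $C_0>0$ and $C_1\ge0$.

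Li et al. (2023a) also require that the $\nabla a_i$ be Lipschitz and that $F$ be a smooth finite sum plus a proximal term. Our proofs do not use this. Our counterexamples have quadratic objectives and affine constraints, so they meet these requirements too.

Let $x^*$ and $x^*_{\xi,\delta}$ be the unique solutions of (1) and (3). Write $A(x)=(a_i(x))_{i=1}^m$ and $\bar A(x)=(a_i(x)^+)_{i=1}^m$. Under the Slater condition, the KKT theorem (Rockafellar, 1970, Theorems 28.2 and 28.3) provides a vector $\lambda^*\ge0$ with

$$
-\sum_i\lambda_i^*\nabla a_i(x^*)\in\partial F(x^*),\qquad \lambda_i^*a_i(x^*)=0\quad\text{for all } i. \tag{4}
$$

These vectors form a closed set. We fix one of least $\infty$-norm and put $\bar\xi=\|\lambda^*\|_\infty$. For $\delta>0$, the optimality condition of (3) is

$$
-\sum_i\lambda_i\nabla a_i(x^*_{\xi,\delta})\in\partial F(x^*_{\xi,\delta}),\qquad \lambda_i:=\xi\,\sigma\big(a_i(x^*_{\xi,\delta})/\delta\big). \tag{5}
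$$

If $\xi\ge\bar\xi$, then $F_{\xi,0}\ge F+\sum_i\lambda_i^*a_i\ge F^*=F_{\xi,0}(x^*)$, so $x^*_{\xi,0}=x^*$. This settles the case $\delta=0$, and from now on $\xi,\delta>0$.

Convexity lets us replace the absolute value in Assumption 2.3 by the positive part.

**Lemma 1.** *For all $x$ and $i$,*

$$
\|\nabla a_i(x)\|_2^2\le C_0+C_1a_i(x)^+
$$

*and*

$$
\big(a_i(x)-a_i(x^*)\big)^2\le\big(C_0+C_1a_i(x)^+\big)\|x-x^*\|_2^2 .
$$

*Proof.* The first inequality needs proof only when $a_i(x)<0$ and $g=\nabla a_i(x)\ne0$. In that case $a_i(x+tg)\ge a_i(x)+t\|g\|_2^2$, so $a_i(x+tg)=0$ for some $t>0$. Monotonicity of the gradient gives
$$
\|g\|_2^2\le\nabla a_i(x+tg)^Tg\le\sqrt{C_0}\,\|g\|_2 .
$$
The second inequality follows from the first, since $a_i(x^*)^+=0$ and

$$
\nabla a_i(x^*)^T(x-x^*)\le a_i(x)-a_i(x^*)\le\nabla a_i(x)^T(x-x^*). \tag{6}
$$

∎

### 2.1. Bounds for the Penalty Reformulation

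Define

$$
U=2C_1\|A(x^*)\|_\infty+2mC_0,\qquad K=\frac{U\xi}{\mu\delta}.
$$

The hypotheses of Theorem 1 in Li et al. (2023a) are

$$
\xi\ge\bar\xi,\qquad K\ge e^2,\qquad 2mC_1\delta\log K\le U, \tag{H}
$$

and its conclusion is

$$
\|\bar A(x^*_{\xi,\delta})\|_2\le\|A(x^*_{\xi,\delta})-A(x^*)\|_2\le\sqrt m\,\delta\log K. \tag{C}
$$

The first inequality in (C) always holds, because $A(x^*)\le0$. The next example shows that even the leftmost term can exceed the rightmost.

**Example 1.** Take the problem

$$
\min_{x\in\mathbb R}\ \tfrac12x^2-7x\quad\text{s.t.}\quad x\le0,\quad 6x\le0 .
$$

Assumptions 1 and 2 hold with $\mu=1$, $\hat x=-1$, $C_0=36$ and $C_1=0$. Thus $U=144$. The solution is $x^*=0$, and the multipliers are the nonnegative solutions of $\lambda_1^*+6\lambda_2^*=7$, so $\bar\xi=1$.

Let $\xi=1$ and let $\delta\in(0,1/144]$ be arbitrary. Then (H) holds with $K=144/\delta$, and

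$$
F_{1,\delta}'(x)=x-\sigma(-x/\delta)-6\sigma(-6x/\delta).
$$

Put $t=\frac\delta2\log\frac1\delta$. Since $\sqrt\delta\log\frac1\delta\le 2/e<1$, we have

$$
\sigma(-t/\delta)=\frac{\sqrt\delta}{1+\sqrt\delta}>\frac{\sqrt\delta}2>t .
$$

Hence $F'_{1,\delta}(t)<0$, so $x^*_{1,\delta}>t$. Therefore

$$
\|\bar A(x^*_{1,\delta})\|_2>6t=3\delta\log\frac1\delta>\sqrt2\,\delta\log\frac1{\delta^2}\ge\sqrt2\,\delta\log K,
$$

which contradicts (C).

Requiring $\xi>\bar\xi$ does not repair (C). With the objective $\frac12x^2$ and the same constraints, we have $x^*=0$ and $\bar\xi=0$. For $\xi=1$ the stationarity equation is $x+\sigma(x/\delta)+6\sigma(6x/\delta)=0$. Its root is the negative of the previous one, so the middle term of (C) is unchanged.

**Remark 1.** The argument of Li et al. (2023a) writes the derivative of the constraint values as $J(J+D)^{-1}v$, where $0\preceq J\preceq UI$ and $D$ is positive diagonal. It then estimates the norm as if $J$ were $UI$, which would give at most $\|v\|_2$. This step is valid for diagonal $J$, but not in general. For instance,

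$$
J=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad D=\begin{pmatrix}1/4&0\\0&4\end{pmatrix},\quad v=\begin{pmatrix}1\\0\end{pmatrix}
\quad\text{give}\quad
\|J(J+D)^{-1}v\|_2=\frac{16\sqrt2}{21}>1 .
$$

Our main result is the bound that (H) does imply.

**Theorem 1.** *If (H) holds, then*

$$
\|\bar A(x^*_{\xi,\delta})\|_2\le\|A(x^*_{\xi,\delta})-A(x^*)\|_2\le\sqrt m\,\delta\sqrt K. \tag{7}
$$

*Moreover, for every $\xi\ge\bar\xi$ and every $\delta>0$,*

$$
(\xi-\bar\xi)\,\|\bar A(x^*_{\xi,\delta})\|_1\le m\xi\delta\log2. \tag{8}
$$

Inequality (8) is contained in Proposition 2 of Li et al. (2023a). We include it because the proof of (7) yields it along the way.

*Proof.* Write $x=x^*_{\xi,\delta}$, $z=A(x)-A(x^*)$, $v=\bar A(x)$, $r=\|x-x^*\|_2$ and $\rho=\sqrt{C_0}\,r$. Split $v=h+q$ into nonnegative parts by setting

$$
h_i=\begin{cases}\min(v_i,\rho)&\text{if }a_i(x^*)=0,\\0&\text{otherwise.}\end{cases}
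$$

*Part 1: comparing function values.* If $\lambda_i^*>0$, then $a_i(x^*)=0$. In that case $\nabla a_i(x^*)^T(x-x^*)$ is at most $v_i$ by (6) and at most $\rho$ by Lemma 1, so it is at most $h_i$. Thus (4) and strong convexity give

$$
F(x)\ge F^*-\bar\xi\|h\|_1+\tfrac\mu2r^2 .
$$

Since $x$ minimizes the $\mu$-strongly convex function $F_{\xi,\delta}$, (2) gives

$$
F(x)+\xi\|v\|_1+\tfrac\mu2r^2\le F_{\xi,\delta}(x^*)\le F^*+m\xi\delta\log2. \tag{9}
$$

Combining the two inequalities, we obtain

$$
\mu r^2+\xi\|q\|_1+(\xi-\bar\xi)\|h\|_1\le m\xi\delta\log2. \tag{10}
$$

This implies (8).

*Part 2: passing to constraint values.* We claim that

$$
z_i^2\le2(C_0+C_1q_i)\,r^2 . \tag{11}
$$

Lemma 1 gives $z_i^2\le\rho^2+C_1r^2v_i$. If $h_i=0$, then $v_i=q_i$ and (11) follows.

If $h_i>0$, then $z_i=v_i$ and $q_i=(v_i-\rho)^+$. Hence $q_iv_i\le(v_i^2-\rho^2)^+\le C_1r^2v_i$, so $q_i\le C_1r^2$. It follows that $z_i^2\le2\rho^2+2q_i^2\le2\rho^2+2C_1r^2q_i$, which is (11).

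We have $2mC_0\le U$ by definition, and $2mC_1\delta\le U/2$ by (H). Sum (11) over $i$, and use (10) to bound $\|q\|_1$ and $r^2$:

$$
\|z\|_2^2\le\big(2mC_0+2mC_1\delta\log2\big)\frac{m\xi\delta\log2}{\mu}
\le\Big(1+\frac{\log2}2\Big)(\log2)\,m\delta^2K .
$$

The numerical factor is less than $1.35\cdot0.7<1$. ∎

Both estimates are tight up to constants, even in one variable.

**Example 2.** Fix $m\ge2$ and $K\ge e^2$, and put $\delta=2m/K$ and $\xi=1$. For an integer $1\le k\le m/2$ and parameters $\beta\in[0,1]$ and $w\ge\delta$, take

$$
F(x)=\tfrac12x^2-k\beta x,\qquad
a_i(x)=\begin{cases}x,&i\le k,\\-\delta(1+x/w),&i>k.\end{cases}
$$

The feasible set is $[-w,0]$, its midpoint is a Slater point, and $x^*=0$. The first $k$ multipliers sum to $k\beta$ and the others vanish, so $\bar\xi=\beta$. With $\mu=C_0=1$ and $C_1=0$ we get $U=2m$, and (H) holds with the prescribed $K$. Now

$$
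F_{1,\delta}'(x)=x-k\beta+k\sigma(x/\delta)-(m-k)\frac\delta w\,\sigma(-1-x/w).
$$

Since $\sigma(-1.1)>1/5$, we have $F_{1,\delta}'(w/10)<\frac w{10}+k(1-\beta)-\frac{m\delta}{10w}$. Consequently,

$$
w^2+10k(1-\beta)w\le m\delta\quad\Longrightarrow\quad x^*_{1,\delta}>w/10. \tag{12}
$$

(a) *Tightness of (7).* Let $\beta=1$, $k=\lfloor m/2\rfloor\ge m/3$ and $w=\sqrt{m\delta}=\delta\sqrt{K/2}$. By (12),

$$
\|\bar A(x^*_{1,\delta})\|_2>\frac{\sqrt k\,w}{10}>\frac1{25}\sqrt m\,\delta\sqrt K .
$$

(b) *Tightness for the middle term when $\xi>\bar\xi$.* Keep $k$ and $w$ as in (a), set $\beta=0$, and replace the first $k$ constraint functions by $x-M$ with $M>0$. Then $x^*=0$, $\bar\xi=0$, and $U$ is unchanged. As $M\to\infty$, the derivative $F'_{1,\delta}(w/10)$ tends to a limit less than $\frac w{10}-\frac{m\delta}{10w}=0$. For large $M$, the middle term of (7) therefore exceeds $\frac1{25}\sqrt m\,\delta\sqrt K$.

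(c) *Tightness of (8), even in the 2-norm.* Let $\beta<1$, $m\ge20$ and $m\delta\le200(1-\beta)^2$. Take $k=1$ and $w=m\delta/(20(1-\beta))$. Each term on the left of (12) is at most $m\delta/2$, so

$$
\|\bar A(x^*_{1,\delta})\|_2>\frac{m\xi\delta}{200(\xi-\bar\xi)} .
$$

For $\beta=1/2$ and $\delta=1/m$, the violation exceeds $1/100$, while $\sqrt m\,\delta\log K=\log(2m^2)/\sqrt m\to0$. So even for $\xi=2\bar\xi$, no extra constant or power of $\log K$ repairs the violation bound in (C).

**Remark 2.** Normalizing the constraints does not help. In Example 2, replace each constraint function $\alpha x-b$ by the pair $\alpha x\pm\sqrt{1-\alpha^2}\,y-b$, and replace the objective by $2F(x)+y^2$. All constraint gradients now have norm one. By symmetry and uniqueness, both minimizers lie on the line $y=0$, where the penalized objective is twice the old one. Giving each pair its old multiplier shows that $\bar\xi$ does not increase. Applied to (a) with $m=2$, this gives four constraints, with violation and distance to $x^*$ both above $\sqrt\delta/10$. The estimates of order $\delta\log(1/\delta)$ for these quantities in Li et al. (2022) therefore also cannot hold uniformly over normalized linear constraints.

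### 2.2. Cases in Which the Logarithmic Bound Holds

Call (1) *separable* if the variables split into blocks $x=(x^1,\dots,x^m)$ such that $F(x)=\sum_iF_i(x^i)$ and each $a_i$ depends only on $x^i$. This covers every problem with $m=1$, as well as the tightness example of Li et al. (2023a, Example 2).

**Theorem 2.** *If (1) is separable and (H) holds, then $|a_i(x^*_{\xi,\delta})-a_i(x^*)|\le\delta\log K$ for every $i$. In particular, (C) holds.*

*Proof.* Let $x$ and $z$ be as in the proof of Theorem 1, and let $r_i$ be the 2-norm of block $i$ of $x-x^*$. Suppose that $|z_i|>\delta\log K$. Block $i$ of (4) and of (5) gives two subgradients of the $\mu$-strongly convex function $F_i$. Strong monotonicity and (6) yield

$$
0<\mu r_i^2\le\big(\lambda_i^*\nabla a_i(x^*)-\lambda_i\nabla a_i(x)\big)^T(x-x^*)\le(\lambda_i^*-\lambda_i)z_i .
$$

If $z_i<0$, then $a_i(x)\le z_i$, so $\lambda_i-\lambda_i^*\le\xi\sigma(z_i/\delta)$. If $z_i>0$, the display forces $\lambda_i^*>0$. Then $a_i(x)=z_i$, so $\lambda_i^*-\lambda_i\le\xi\sigma(-z_i/\delta)$. In both cases,

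$$
\mu r_i^2\le\xi|z_i|e^{-|z_i|/\delta}\le\frac{\xi|z_i|}K=\frac{\mu\delta|z_i|}U .
$$

Lemma 1, applied within block $i$, gives $z_i^2\le(C_0+C_1|z_i|)r_i^2$. Since $C_0\le U/2$ and $C_1\delta\le U/4$, we conclude that $|z_i|\le\delta/2+|z_i|/4$. This contradicts $|z_i|>\delta\log K\ge2\delta$. ∎

Without separability, the bound on the violation survives for small $\delta$.

**Corollary 1.** *If $\xi>\bar\xi$ and $\log K\ge\sqrt m\,\xi\log2/(\xi-\bar\xi)$, then $\|\bar A(x^*_{\xi,\delta})\|_2\le\sqrt m\,\delta\log K$.*

*Proof.* Bound the 2-norm by the 1-norm and apply (8). ∎

For $\xi=2\bar\xi$, the condition reads $K\ge4^{\sqrt m}$. The exponent has the right order: for large $m$, Example 2(c) with $\beta=1/2$ violates the conclusion whenever $m^2/25\le K\le e^{\sqrt m/100}$.

## 3. Applications to Penalty Algorithms

Li et al. (2023a) use (C) to justify taking $\delta$ of order $\epsilon/\sqrt m$, up to logarithms, for a target violation $\epsilon$. Example 2(c) shows that this choice is insufficient in general. It becomes valid with a larger penalty weight. Put

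$$
\Gamma=\frac{F(\hat x)-F^*}{s}.
$$

This is the classical Slater bound on the multipliers: from $F^*\le F(\hat x)+\sum_i\lambda_i^*a_i(\hat x)$ we get $\|\lambda^*\|_1\le\Gamma$.

**Proposition 1.** *If $\xi\ge3\Gamma$ and $\delta\le s/(1+\log m)$, then $x^*_{\xi,\delta}$ is strictly feasible for (1).*

*Proof.* Write $x=x^*_{\xi,\delta}$. By (4) and (5), $x^*$ minimizes $F+\sum_i\lambda_i^*a_i$ and $x$ minimizes $F+\sum_i\lambda_ia_i$. Hence

$$
F^*-\sum_i\lambda_i^*a_i(x)\le F(x)\le F(\hat x)-\sum_i\lambda_i\big(s+a_i(x)\big).
$$

With $T_i=\lambda_i(s+a_i(x))-\lambda_i^*a_i(x)$, this gives $\sum_iT_i\le s\Gamma\le s\xi/3$. We bound each $T_i$ from below.

- If $a_i(x)\ge0$, then $\lambda_i\ge\xi/2\ge\lambda_i^*$, so $T_i\ge s\xi/2$.
- If $-s\le a_i(x)<0$, then $T_i\ge0$.
- If $a_i(x)=-s-\delta u$ with $u>0$, then $T_i\ge-\xi\delta\,ue^{-u}e^{-s/\delta}\ge-s\xi/(e^2m)$.

If the first case occurred for some $i$, we would have $\sum_iT_i\ge s\xi(1/2-e^{-2})>s\xi/3$, a contradiction. ∎

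**Corollary 2.** *Let $\epsilon>0$, and suppose that either*

1. *$\xi\ge2\bar\xi$ and $\delta\le\epsilon/(2m)$, or*
2. *$\xi\ge3\Gamma$ and $\delta\le\min\{\epsilon/\sqrt m,\ s/(1+\log m)\}$.*

*Then $\|\bar A(x^*_{\xi,\delta})\|_2\le\epsilon$ and $F(x^*_{\xi,\delta})-F^*\le\sqrt m\,\xi\epsilon$.*

*Proof.* The violation bound follows from (8) in the first case and from Proposition 1 in the second. In both cases $\delta\le\epsilon/\sqrt m$, so (9) gives the objective bound. ∎

**Remark 3.** In the stochastic iteration count of Li et al. (2023a, Corollary 2), the parameter $\delta$ enters through the term $\tilde O\big(\sqrt{(\ell+m)m\xi C_0/(\mu\delta)}\big)$, where $\ell$ is the number of objective components. Take $\ell=O(m)$ and suppress $\xi$ and $C_0$. The largest $\delta$ allowed in case 1 turns this term into $\tilde O(m^{3/2}/\sqrt{\mu\epsilon})$. For small $\epsilon$, case 2 gives their rate $\tilde O(m^{5/4}/\sqrt{\mu\epsilon})$, but it requires $\xi\ge3\Gamma$, which can be much larger than $\bar\xi$.

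## 4. Conclusion

Under hypotheses (H), the worst-case change in the constraint values is of order $\sqrt m\,\delta\sqrt K$ for every $m\ge2$. The claimed bound $\sqrt m\,\delta\log K$ holds for separable problems, but it can fail when the penalty on one constraint moves the value of another. For algorithms, a small violation can still be guaranteed by decreasing $\delta$ or by increasing $\xi$.
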